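\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\pl}{\mathsf P}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\title{Fast Escape or Long Plateau: A Critical Learning Rate\\ for Phase Retrieval under Power-Law Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On isotropic data, online SGD for phase retrieval spends order $d\log d$ samples on a plateau before it correlates with the signal. We ask whether a power-law covariance removes this plateau, and find that the answer depends on the learning rate. For a shifted power law with exponent $a\in(1/2,1)$, a random teacher and a random initialization, we compute a critical constant learning rate $\eta_c$ in closed form. Below $\eta_c$ there is no plateau on the scale of $d$ samples: the overlap rises like $(n/d)^{(1-a)/(4a-2)}$, and weak recovery takes $\Theta(d)$ samples. Above $\eta_c$ the overlap stays polynomially small for $\Omega(d\log d)$ steps, as long as the iterates stay bounded. The transition comes from an aging regime, in which the overlap grows as a power of time with an exponent that varies continuously with the learning rate. We identify this exponent through a generalized arcsine law. All results concern the discrete algorithm and hold with probability tending to one.
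\end{abstract}

\section{Introduction}

Gradient methods often sit for a long time near an uninformative saddle before they learn a feature. The standard example is phase retrieval,
\[
y=\la x,w^\star\ra^2+\xi,\qquad x\sim\mathcal N(0,Q).
\]
For isotropic inputs in dimension $d$, a small overlap with $w^\star$ grows at a bounded exponential rate per $d$ samples. Online SGD therefore needs order $d\log d$ samples to escape \cite{BGJ,AKLS}.

Braun, Loureiro, Minh and Imaizumi \cite{BLMI} studied the population gradient flow when $Q$ has eigenvalues $\lambda_i\propto i^{-a}$ with $a>1$. They describe a trade-off: large eigenvalues speed up the escape, and very small ones slow down convergence. Their simulations of SGD, which include $a\le1$, suggest that this picture tolerates gradient noise.

The range $1/2<a<1$ is special. With $\tr Q=1$, the smallest eigenvalue has order $1/d$, as it does for whitened data. Yet $\tr Q^2\gg1/d$, so the saddles are far more unstable than for whitened data. One might hope to get the fast escape without creating slow directions. But the same large eigenvalues also amplify the gradient noise, and the two effects turn out to have the same order at every scale of the spectrum. This leads to our question:
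\begin{center}
\emph{How much gradient noise can the fast escape withstand?}
\end{center}

\subsection{Contributions}
\begin{itemize}
\item \textbf{A sharp threshold.} We find the learning rate $\eta_c$ at which the escape time jumps from $\Theta(d)$ to $\Omega(d\log d)$ (Theorem~\ref{thm:main}). For noiseless labels, a small initialization and $\lambda_i\propto(i+k)^{-a}$ with a suitable shift $k=d^{o(1)}$,
\begin{equation}\label{eq:simple}
\eta_c=\frac{3\sqrt\pi}{8\,\Gamma\!\left(1-\frac1{2a}\right)\Gamma\!\left(\frac12+\frac1{2a}\right)} .
\end{equation}
Below $\eta_c$, plain one-pass SGD achieves weak recovery from linearly many samples. It needs no schedule, no preconditioner and no alignment between $Q$ and the teacher.
\item \textbf{A scaling law whose exponent depends on the learning rate.} For $n=o(d)$ we determine the overlap up to a factor $d^{o(1)}$ (Theorem~\ref{thm:scaling}).
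\item \textbf{Analytical framework.} We reduce SGD to two pathwise Volterra equations driven by a random clock. The reduction holds for condition numbers polynomial in $d$, and it resolves the overlap down to the size of its own fluctuations.
\end{itemize}

\subsection{Other related work}

\paragraph{The isotropic plateau.} The $d\log d$ lower bound for spherical SGD is due to Ben Arous, Gheissari and Jagannath \cite{BGJ}. See \cite{TV,AKLS} for phase retrieval and \cite{Dey} for the sharp constant in online PCA. Kova\v cevi\'c et al.\ \cite{KJWSM} remove the logarithm by reusing the data, with a truncated activation.

\paragraph{Anisotropic inputs.} A covariance spike helps when it is aligned with the teacher \cite{BESWW,MWSE} and can hurt when it is orthogonal \cite{BBHI}. The guarantee of \cite{BMI} for unconstrained SGD allows more general covariances. At information exponent two it uses a vanishing step and contains a squared logarithm of the initial correlation. Ricci, Merger and Goldt \cite{RMG} conjecture a speed-up from power-law spectra in a related model. For spectral and message-passing estimators, it is known that the identity need not be the best covariance \cite{ZJVM,MXM}.

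Collins-Woodfin et al.\ \cite{CPPS} derive deterministic equations for SGD when $d\lambda_1$ is bounded, in our normalization. Our equations have the same structure, but here $d\lambda_1$ is a power of $d$, and the transition is decided during the first $o(d)$ steps. The critical steps in \cite{CPPS,Val} mark the loss of descent or of stability. Ours is of a different kind: SGD can be stable on both sides of it.

\paragraph{Ideas that we borrow.} The clock and the Duhamel--Volterra representation of the overlap come from \cite{BLMI}. Volterra equations for the noise of SGD appear in \cite{PLPP}. Recovering a clock from a norm constraint is the classical route to aging in the spherical spin glass \cite{CD,BDG}. The Beta and overshoot densities below are those of the Dynkin--Lamperti theorem \cite[Section XIV.3]{Fel}.

\subsection{Notations}
Limits are taken as $d\to\infty$, and \emph{w.h.p.}\ means with probability tending to one. Constants $c,C$, including those implicit in $\lesssim$ and $\asymp$, do not depend on $d$. The symbol $\pl$ stands for a factor $\log^Cd$ that may change from line to line. Between positive quantities, $f\sim g$ means $f/g\to1$. For matrices, $\|\cdot\|$ is the operator norm. We write $\E_n$ for expectation given the teacher, $w_0$ and the first $n$ samples.

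\section{Problem Setup}

\paragraph{Data distribution.} The samples $(x_n,y_n)$ are independent, with label noise $\xi\sim\mathcal N(0,\sigma^2)$ and
\[
Q=\lambda M,\qquad M=\mathrm{diag}(\mu_1,\dots,\mu_d),\qquad \mu_i=(1+i/k)^{-a},\qquad \lambda=1/\tr M .
\]
As in \cite{BLMI}, the teacher is $w^\star=z/\|Q^{1/2}z\|$ with $z\sim\mathcal N(0,I_d)$.

\paragraph{Optimization.} We run online SGD on the squared loss, from an independent $w_0\sim\mathcal N(0,\nu_dI_d)$:
\[
w_{n+1}=w_n-\eta\,g_nx_n,\qquad g_n=4\bigl(\la x_n,w_n\ra^2-y_n\bigr)\la x_n,w_n\ra .
\]
Since $\tr Q=1$, a constant $\eta$ corresponds to the usual step of order $1/d$ for standardized inputs. We follow the energy $s_n=w_n^\top Qw_n$ and the overlap $u_n=w_n^\top Qw^\star$. The escape time is $n_\delta=\min\{n:|u_n|\ge\delta\}$.

\begin{assumption}\label{ass}
The parameters $a\in(1/2,1)$, $\sigma\ge0$ and $\eta>0$ are fixed. The shift satisfies $\log k/\log\log d\to\infty$ and $\log k/\log d\to\kappa\in[0,1)$. The initial variance satisfies $\nu_d\ge1/d$ and $\nu_d\to\nu\in[0,1/3)$.
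\end{assumption}

This assumption is in force throughout. The shift makes the top of the spectrum self-averaging. It can be as small as $k=e^{\sqrt{\log d}}$, and then only $d^{o(1)}$ eigenvalues differ appreciably from the pure power law. The choice $\nu_d=1/d$ is the initialization scale of \cite{BLMI}.

\section{Evolution of the Summary Statistics}\label{sec:red}

\subsection{Scales and clock}
Put $r_n=12s_n-4$. Wick's formula gives
\begin{equation}\label{eq:wick}
\E_n[g_nx_n]=r_nQw_n-8u_nQw^\star,\qquad
D_n:=\eta\,\E_ng_n^2=16\eta\bigl(15s_n^3-6s_n^2+(3+\sigma^2)s_n+12u_n^2-24s_nu_n^2\bigr).
\end{equation}
We use the scales
\[
\beta=\frac1a-1\in(0,1),\qquad N=\frac1{\mu_d}\sim\Bigl(\frac dk\Bigr)^a,\qquad q=k\lambda\sim(1-a)N^{-\beta},\qquad h=\eta k\lambda^2,\qquad T_d=N^{1-\beta}.
\]
One step will last a time $h\asymp\tr Q^2$, so $d$ steps last a time $hd\asymp T_d$. Define the clock, the rescaled overlap, the rescaled teacher and the kernel by
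\[
\theta_n=\eta\lambda\sum_{j<n}r_j,\qquad v_n=\frac{u_n}{\sqrt q},\qquad b=\frac{Q^{1/2}w^\star}{\sqrt q},\qquad K(x)=\frac1a\int_{1/N}^1\mu^{-\beta}e^{-\mu x}\,d\mu .
\]
The clock is a discrete version of $-4\lambda\Theta$ in the notation of \cite{BLMI}. It need not be monotone.

\subsection{Reduction to two Volterra equations}
Fix $S\ge1$ and a sufficiently small $\delta_0>0$. Let $n_{\max}$ be the first $n$ at which $|u_n|>\delta_0$, $s_n>S$ or $n\ge d\log^2d$. Let $n_0$ be the first $n$ with $s_n\ge1/3-1/\log d$.

Set $t=h(n-n_0)$, $t_{\max}=h(n_{\max}-n_0)$ and $\theta(t)=\theta_n-\theta_{n_0}$. We interpolate $\theta,u,v$ linearly and $s,D$ by step functions, so that $\dot\theta=(12s-4)/q$. Finally put $B=1/3-\nu$ and
\[
m(t)=8\int_0^tv(t')\,Me^{-M(\theta(t)-\theta(t'))}b\,dt',\qquad
\Psi(t,\ell)=\int_0^tD(t')\,K\bigl(2(\ell-\theta(t'))\bigr)dt' .
\]
The vector $m$ is the part of $Q^{1/2}w$ created by the signal, and $\Psi(t,\theta(t))$ is the energy created by the noise.

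\begin{proposition}\label{prop:red}
W.h.p., $n_0<n_{\max}$, $hn_0=o(1)$, and uniformly for $0\le t\le t_{\max}$,
\begin{align}
v(t)&=\omega(t)+\la b,m(t)\ra=\omega(t)+\int_0^t\cK(t,t')v(t')\,dt',\qquad \cK(t,t')\sim8K(\theta(t)-\theta(t')),\label{eq:v}\\
s(t)&=\|m(t)\|^2+\cA^0(\theta(t))+\Psi(t,\theta(t))+o(1).\label{eq:s}
\end{align}
Moreover:
\begin{enumerate}
\item[(a)] $|\omega(t)|\le\pl k^{-1/2}$, and $\sup_t\sqrt k\,|\omega(t)|/(1+|\theta(t)|)^\varepsilon$ is bounded in probability for each $\varepsilon>0$.
\item[(b)] The function $\cA^0$ is positive, convex and decreasing. It converges locally uniformly to $\nu+Be^{-2\ell}$, and $\cA^0(\ell)\ge\nu-C(\ell_+/N)^\beta-o(1)$.
\item[(c)] $s(t)\ge1/3-C\max_{[0,t]}u^2-o(1)\ge1/4$, and $\max_{[0,t]}\theta-\theta(t)\le C\log d$.
\end{enumerate}
\end{proposition}

\section{Main Results: A Critical Learning Rate}

Let $X$ follow the generalized arcsine law $\mathrm{Beta}(1-\beta,\beta)$. Its moments
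\[
\E X^\gamma=\frac{\Gamma(1-\beta+\gamma)}{\Gamma(1-\beta)\,\Gamma(1+\gamma)}
\]
decrease from $1$ to $0$ as $\gamma$ runs over $[0,\infty)$. Define
\[
\eta_0=\frac{3(1-3\nu)}{2^\beta(8+3\sigma^2)},\qquad
\gamma_c=\frac1{2a(1-\kappa)}-\frac12,\qquad
\eta_c=\eta_0\,\E X^{\gamma_c}.
\]
For $\kappa=\nu=\sigma=0$, the duplication formula turns this into \eqref{eq:simple}.

\begin{theorem}[Critical learning rate]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] If $\eta<\eta_c$, there are $c,\alpha>0$ such that w.h.p.
\[
|u_n|\asymp(n/d)^{\frac{1-a}{4a-2}}\qquad\text{for all }d^{1-c}\le n\le\alpha d .
\]
In particular, $n_\delta\asymp\delta^{\frac{4a-2}{1-a}}\,d$ w.h.p.\ for every small fixed $\delta$.
\item[(ii)] If $\eta>\eta_c$, then for every $S\ge1$ there is $c>0$ such that w.h.p.\ $|u_n|\le d^{-c}$ for all $n\le c\,d\log d$ with $\max_{j\le n}s_j\le S$.
\item[(iii)] If $\eta_c<\eta<\min\{\eta_0,\,1/(72+6\sigma^2)\}$, then for every small fixed $\delta$, w.h.p.\ $s_n<1$ for all $n\le n_\delta$, and $n_\delta\asymp d\log d$.
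\end{enumerate}
\end{theorem}

\begin{remark}
The threshold tends to zero as $a\downarrow1/2$, and also as $\kappa\uparrow1$ for any $a$. The window in (iii) is then nonempty. In that case an arbitrarily small increase of $\eta$ multiplies the escape time by a factor of order $\log d$, with no loss of stability.
\end{remark}

\begin{remark}
Part (i) also gives weak recovery in the Euclidean sense. By \eqref{eq:wick}, the increments of $\la w_n,w^\star\ra$ have conditional mean $\eta(8-r_n)u_n$ and bounded variance. For small $\alpha$ the proof shows that $r_n$ is small and $u_n$ keeps its sign on the stated range. Since $\|w_n\|^2\le s_n/\lambda_d\lesssim d$, the cosine between $w_n$ and $w^\star$ at $n=\lfloor\alpha d\rfloor$ is bounded away from zero.
\end{remark}

\begin{theorem}[Scaling law]\label{thm:scaling}
Let $\eta<\eta_0$, and define $\gamma>0$ by $\eta=\eta_0\,\E X^\gamma$. If $n=o(d)$ and $n\tr Q^2\ge\log d$, then w.h.p.
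\[
|u_n|=d^{o(1)}\min\Bigl\{\sqrt{\lambda_1}\,(n\tr Q^2)^{\frac{\gamma}{1-\beta}},\ (n/d)^{\frac{1-a}{4a-2}}\Bigr\}.
\]
\end{theorem}

The threshold $\eta_c$ is the learning rate at which these two powers meet at $n\approx d$.

\section{Proof Outline}

\paragraph{Phase I: Reaching the saddles (Appendix~\ref{app:A}).} The top directions grow until $s\approx1/3$, while the overlap stays small. To prove Proposition~\ref{prop:red} we propagate the noise to a fixed level of the clock, which turns it into a martingale. The signal part lies close to a space of polylogarithmic dimension, so it is nearly orthogonal to the noise.

\paragraph{Phase II: Aging (Appendix~\ref{app:B}).} For $1\ll t\ll T_d$ the energy stays near $1/3$, and $K(x)$ behaves like $x^{\beta-1}$. While the signal is weak, \eqref{eq:s} says that $\Psi(t,\theta(t))\approx B$. This is an Abel equation for the occupation measure of the clock, and it forces $\theta(t)\propto t^{1/(1-\beta)}$.

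The noise has kernel $K(2x)$ and the signal has kernel $K(x)$. For a power law the two are proportional, so the energy constraint also fixes the gain of the signal. Viewed as a function of the clock, the overlap then satisfies
\[
v(\theta)\approx\frac{\eta_0}{\eta}\,\E\,v(\theta X),
\]
which is solved by $\theta^\gamma$. The overlap starts at $v\approx k^{-1/2}$ and cannot exceed order $\theta^{\beta/2}$. It reaches this ceiling before $\theta\approx N$ exactly when $\gamma>\gamma_c$. A central limit theorem shows that the growing mode is excited. A barrier argument shows that the overlap then keeps its sign and does not fall away from the ceiling.

\paragraph{Phase III: The plateau (Appendix~\ref{app:C}).} For $t\gtrsim T_d$ the aging stops. We show that the recent past has little weight in \eqref{eq:v}. The overlap can then grow only by a bounded factor per $d$ samples.

\section{Discussion}

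\paragraph{Summary.} Power-law data with $1/2<a<1$ remove the logarithmic plateau of online SGD, but only below an explicit learning rate. Gradient noise changes the exponent of the escape, which a gradient flow analysis cannot detect.

\paragraph{Limitations.} The shift $k$ must grow faster than any power of $\log d$. For bounded $k$ the signal is not small at the start of Phase~II, and we have not proved that the same threshold holds. We do not treat $\eta=\eta_c$. The results concern the escape and not the later convergence. In particular, for some parameters $\eta_c$ may exceed the largest step at which SGD stays stable afterwards. The stability condition in Theorem~\ref{thm:main}(iii) is not optimized.

\paragraph{Future directions.} The formula for $\eta_c$ uses only the energy of the saddles, their curvature, and the gradient variance there. We expect a similar formula for other losses and links with information exponent two.

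\appendix

\section{Analysis of Phase I and Proof of Proposition~\ref{prop:red}}\label{app:A}

\subsection{Preliminaries}

\paragraph{The kernel.} The function $K$ is decreasing and log-convex, with $|K'|\le K$ and $\int_0^\infty K\sim1/q$. Its definition gives
\begin{equation}\label{eq:K}
K(x)\asymp\frac{e^{|x|}}{1+|x|}\ \ (x\le0),\qquad K(x)\asymp(1+x)^{\beta-1}\ \ (0\le x\le CN),\qquad K(x)\sim\frac{\Gamma(1-\beta)}a\,x^{\beta-1}\ \ (1\ll x\ll N).
\end{equation}
The upper bound $K(x)\lesssim(1+x)^{\beta-1}$ holds for all $x\ge0$. Hence $K(x)\lesssim K(2x)$ for $x\le N$, and $K(x)\lesssim K(2x)+1/T_d$ for all $x$.

\paragraph{Spectral sums.} Cut $\{1,\dots,d\}$ into blocks of length of order $\sqrt k$. On each block $\mu_i$ varies by a factor $1+O(k^{-1/2})$. By a $\chi^2$ tail bound, w.h.p.\ $z_i^2$ averages to $1+o(1)$ on every block, and then so does $(w_i^\star)^2$. We fix such a teacher. Note that $b_i^2=\mu_i(w_i^\star)^2/k$.

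Let $-\log^3d\le x\le N\log^3d$, which covers all arguments used below. In a sum of $\mu_i^pe^{-\mu_ix}$, the terms with $\mu_ix>\log^4d$ are negligible. The others are constant on blocks up to a factor $1+o(1)$. The change of variable $|di|/k=a^{-1}\mu^{-2-\beta}|d\mu|$ therefore gives, uniformly in $x$ and for $p=1,2$,
\begin{gather}
k^{-1}\tr(M^2e^{-Mx})\sim\la b,Me^{-Mx}b\ra\sim K(x),\label{eq:sum}\\
\|M^pe^{-Mx}b\|\lesssim\sqrt{K(2x)},\qquad\quad \|M^pe^{-Mx}b\|\lesssim(1+x)^{\beta/2-p}\ \text{ if }x\ge0.\label{eq:b}
\end{gather}
The largest entry of $M^pe^{-Mx}$ has $\mu_i|x|\le\log^3d$, so at least $k/\pl$ neighbouring entries are comparable to it. Thus
\begin{equation}\label{eq:rank}
\|M^pe^{-Mx}\|\le\pl k^{-1}\tr(M^pe^{-Mx}).
\end{equation}

\paragraph{One step.} Put $Z_n=Q^{1/2}w_n$, so that $s_n=\|Z_n\|^2$ and $v_n=\la b,Z_n\ra$. With $x_n=Q^{1/2}\tilde x_n$, the increment of $Z_n$ is $-\eta\lambda g_nM\tilde x_n$. By \eqref{eq:wick},
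\begin{equation}\label{eq:step}
Z_{n+1}=(I-\Delta\theta_nM)Z_n+8hv_nMb+\zeta_n,\qquad \E_n\zeta_n=0,\qquad \Delta\theta_n=hr_n/q .
\end{equation}
For $n<n_{\max}$ we have $D_n\asymp s_n$, and every conditional $L^p$ norm of $g_n$ is $O(\sqrt{s_n})$. Also, $g_n$ depends on $\tilde x_n$ only through the projection $\Pi_n$ onto $\mathrm{span}(Z_n,b)$. So for any matrix or row vector $A$ known at step $n$,
\begin{equation}\label{eq:cov}
\E_n\|A\zeta_n\|^2=\frac hk\Bigl(D_n\|AM\|_F^2+O\bigl(s_n\|AM\Pi_n\|^2\bigr)\Bigr).
\end{equation}

\paragraph{Concentration.} Each martingale increment $\Delta_j$ below is, conditionally, a polynomial of bounded degree in Gaussian variables. By hypercontractivity \cite[Chapters 5 and 6]{Jan}, its conditional $L^p$ norms are comparable, and $|\Delta_j|\le\pl(\E_j\Delta_j^2)^{1/2}$ except with probability $d^{-C}$. Truncate, apply Azuma's inequality, and take a union bound over dyadic $V$ with $|\log V|\le\log^5d$. With probability $1-d^{-C}$, for any prescribed $C$ and for all such $V$ and $n\le d^2$,
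\begin{equation}\label{eq:azuma}
\sum_{j<n}\E_j\Delta_j^2\le V\quad\Longrightarrow\quad\Bigl|\sum_{j<n}\Delta_j\Bigr|\le\pl\sqrt V .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:red}}

\paragraph{Step 1: A floor for the energy.} Since $\|Mb\|\lesssim1$ and $\tr M^2\lesssim k\le1/\lambda$, w.h.p.\ for all $n<n_{\max}$,
\begin{equation}\label{eq:jump}
|s_{n+1}-s_n|\le\pl\lambda s_n,\qquad |v_{n+1}-v_n|\le\pl\lambda .
\end{equation}
If $r_n<0$, then \eqref{eq:step} and \eqref{eq:cov} give
\[
\E_n[s_{n+1}-s_n]\ge\frac{2h|r_n|}q\|M^{1/2}Z_n\|^2-Ch|v_n|\,\|M^{1/2}Z_n\|+chs_n\ge h\Bigl(cs_n-\frac{Cu_n^2}{|r_n|}\Bigr).
\]
So the drift is at least $ch$ whenever $1/5\le s_n<1/3-Cu_n^2$. By \eqref{eq:azuma}, over any $j$ consecutive steps of this kind, $s$ changes by at least $chj-\pl\lambda\sqrt j\ge-\pl/k$. This proves the lower bound on $s$ in (c), for $\delta_0$ small.

\paragraph{Step 2: The noise at a fixed level.} For $-2\log^2d\le\ell\le CN\log^2d$, define
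\[
Y_n(\ell)=e^{-M\ell}Z_0+\sum_{j<n}\chi_j,\qquad \cA_n(\ell)=\nu_d\tr(Qe^{-2M\ell})+\sum_{j<n}a_j,
\]
where $\chi_j=e^{-M(\ell-\theta_{j+1})}\zeta_j$ and $a_j=hD_jK(2(\ell-\theta_{j+1}))$. Stop both sums at $n_{\max}$, or when $\theta_{j+1}>\ell+2\log^2d$. Since $\theta_{j+1}$ is known at step $j$, the process $Y_n(\ell)$ is a martingale. By \eqref{eq:sum}--\eqref{eq:cov}, for every unit vector $f$ known at step $j$ and every $i\ge0$,
\begin{equation}\label{eq:var}
\E_j\|\chi_j\|^2\sim a_j,\qquad \E_j\la f,\chi_j\ra^2\le\pl a_j/k,\qquad \E_j\la M^ib,\chi_j\ra^2\le Ca_j/k .
\end{equation}
The Gaussian vector $Y_0(\ell)$ obeys the same bounds with $\cA_0(\ell)$ in place of $a_j$. Here we use \eqref{eq:rank} and $\cA_0(\ell)\gtrsim\nu_dqK(2\ell)$.

The last inequality also gives $a_0\lesssim\lambda\cA_0(\ell)$. By \eqref{eq:jump}, $a_j$ changes by a bounded factor over $1/(\pl\lambda)$ steps. Hence $a_j\le\pl\lambda\cA_j(\ell)$ for all $j$.

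Now expand $\|Y_n\|^2=\|Y_0\|^2+2\sum\la Y_j,\chi_j\ra+\sum\|\chi_j\|^2$. Gaussian concentration gives $\|Y_0\|^2\sim\cA_0$. By \eqref{eq:azuma}, the middle sum is at most $\pl k^{-1/2}(\max_{j<n}\|Y_j\|+\sqrt{\cA_n})\sqrt{\cA_n}$ in absolute value. The last sum differs from its compensator by at most $\pl\sqrt\lambda\,\cA_n$. It follows that
\begin{equation}\label{eq:Y}
\|Y_n(\ell)\|^2\sim\cA_n(\ell),\qquad |\la f,Y_n(\ell)\ra|\le\pl\sqrt{\cA_n(\ell)/k}
\end{equation}
for $f=b$ and for any fixed unit vector $f$. These bounds hold w.h.p.\ on a grid of levels of mesh $d^{-10}$. They extend to all levels because $Y_n(\ell')=e^{-M(\ell'-\ell)}Y_n(\ell)$.

Let $\cV$ be the span of the vectors $(b_i\mu_i^p\ind\{\mu_i\in I\})_i$, for dyadic intervals $I=(y,2y]\subset(0,1]$ and integers $0\le p\le\log^3d$. Since $\dim\cV\le\pl$, \eqref{eq:Y} holds for all unit $f\in\cV$ at once. For $x\ge-2\log^2d$, the function $\mu e^{-\mu x}$ is bounded by $e^{4\log^2d}$ on the complex disc with centre $3y/2$ and radius $y$. Expanding it in a Taylor series on each $I$ gives
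\begin{equation}\label{eq:lowdim}
\mathrm{dist}(Me^{-Mx}b,\cV)\le e^{-\log^2d}.
\end{equation}

\paragraph{Step 3: Decomposition.} For now, also stop when the clock first falls $\log^2d$ below its running maximum. Before $n_0$ the clock decreases at speed at least $1/(q\log d)$. So the steps before $n_0$ last a total time at most $\pl q=o(1)$.

Write $\theta_{n,j}=\theta_n-\theta_{j+1}$ and $A_n=\cA_n(\theta_n)$. Iterating \eqref{eq:step} gives $Z_n=m_n+Y_n(\theta_n)+e_n$, where
\[
m_n=8h\sum_{j<n}v_jMe^{-M\theta_{n,j}}b,\qquad
e_n=\sum_{j<n}e^{-M\theta_{n,j}}\bigl(I-\Delta\theta_jM-e^{-\Delta\theta_jM}\bigr)Z_j .
\]
We have $(\Delta\theta_j)^2\lesssim h/k$. By \eqref{eq:K}--\eqref{eq:rank},
\[
\|M^2e^{-Mx}\|+\|M^2e^{-Mx}b\|\le\pl\min\bigl\{\sqrt{K(2x)},\ K(2x)+1/T_d\bigr\}.
\]
For $j<n_0$, use the first bound and Cauchy--Schwarz. For $j\ge n_0$, use the second bound, together with $D_j\asymp1$ and $hn\le\pl T_d$. This yields
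\[
\|e_n\|+|\la b,e_n\ra|\le\frac\pl k\Bigl(\sqrt{A_n}+(1+A_n)\ind\{n>n_0\}\Bigr).
\]
By \eqref{eq:Y} and \eqref{eq:lowdim}, $|\la m_n,Y_n(\theta_n)\ra|\le(\pl k^{-1/2}\|m_n\|+d^{-10})\sqrt{A_n}$.

For $n\le n_0$ we have $A_n\ge\nu_d\ge1/d$, and afterwards $s_n\ge1/4$. Also $A_n\le2A_{n-1}$. Induction on $n$ now gives $A_n\le2S$ and
\begin{equation}\label{eq:disc}
s_n\sim\|m_n\|^2+A_n,\qquad |v_n-\la b,m_n\ra|\le\pl\sqrt{s_n/k}.
\end{equation}
In particular $D_j\gtrsim1/d$. Since $hD_jK(2\theta_{n,j})\le A_n\le2S$, \eqref{eq:K} gives $\theta_{n,j}\ge-C\log d$. So the extra stopping rule never applies, and (c) is proved.

\paragraph{Step 4: Phase I.} We have $K(x)^2\le K(0)K(2x)$. By \eqref{eq:sum}, \eqref{eq:b} and Cauchy--Schwarz, the terms with $j<n'$ contribute at most
\[
C\Bigl(A_n\,h\sum_{j<n'}v_j^2/s_j\Bigr)^{1/2}
\]
to $\|m_n\|$ and to $|\la b,m_n\ra|$. Taking $n'=n$ in \eqref{eq:disc} and applying Gr\"onwall's lemma gives $v_n^2/s_n\le\pl/k$ for $n\le n_0$. Hence $n_0<n_{\max}$. Taking $n'=n_0$ then shows that the terms with $j<n_0$ contribute $\pl\sqrt{q/k}=o(k^{-1/2})$ at all later times.

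Next we locate $\theta_{n_0}$. Let $G(x)=q\int_0^xK(-2y)\,dy$ and $E_n=A_n-\nu_d$. For $n\le n_0$, \eqref{eq:sum} gives
\begin{equation}\label{eq:E}
E_n=(2+o(1))\,\nu_dG(|\theta_n|)+q\sum_{j<n}\frac{D_j}{|r_j|}K(2\theta_{n,j})\,|\Delta\theta_j| .
\end{equation}
If $E_j\le c\nu_d$, then $|r_j|\gtrsim1$ because $\nu<1/3$. Otherwise $D_j\lesssim E_j$. In both cases $D_j/|r_j|\lesssim\nu_d+E_j\log d$. By \eqref{eq:K}, $G(y)K(-2(x-y))\le\pl\,G(x)$ for $0\le y\le x\le C\log d$. Since $\pl q\to0$, induction in \eqref{eq:E} gives $E_n\asymp\nu_dG(|\theta_n|)$. As $E_{n_0}\to B$, we conclude that $\theta_{n_0}=-\ell_d+O(1)$, where the deterministic level $\ell_d\to\infty$ solves $\nu_dG(\ell_d)=1$.

Define $\cA^0(\ell)=\cA_{n_0}(\theta_{n_0}+\ell)$, a positive mixture of decreasing exponentials. As in \eqref{eq:E}, for bounded $\ell$ we have
\[
\cA^0(\ell)-\nu_d=\int_0^\infty K(2(\ell-x))\,p(dx)+o(1),
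\]
where $p$ is a positive measure that gives mass at most $\pl q$ to bounded sets. Since $K(2(\ell-x))/K(-2x)\to e^{-2\ell}$ as $x\to\infty$, we get $\cA^0(\ell)\to\nu+Be^{-2\ell}$. For $\ell\ge0$ we also have $\cA^0(\ell)\ge\nu_d\tr(Qe^{-2M\ell})\ge\nu_d-Cq\ell^\beta$. This proves (b).

\paragraph{Step 5: Interpolation and tightness.} Discard the terms with $j<n_0$ from $m_n$, and replace the remaining sums by integrals. The kernels have total mass at most $\pl$ and change by a factor $1+O(\lambda)$ in one step. With $|v|\le q^{-1/2}$ and \eqref{eq:jump}, the replacement costs at most $\pl/k$. So \eqref{eq:disc} gives \eqref{eq:v} and \eqref{eq:s}, with
\begin{equation}\label{eq:omega}
\omega(t)=\la b,Y_n(\theta_n)\ra+o(k^{-1/2}),\qquad n=n_0+\lfloor t/h\rfloor .
\end{equation}

Fix an integer level $p$. If $\theta_n\in[p,p+1]$, then $\cA_n(p)\le2e^2S$. Stop just before this bound fails, which is a predictable rule. For $\ell\in[p,p+1]$ and $i\le2$, the martingale $\sqrt k\la M^ib,Y_n(\ell)\ra$ then has bounded initial variance and bounded predictable variation, by \eqref{eq:var}. By the Burkholder--Rosenthal inequality \cite[Section 2.4]{HH}, all moments of its maximum are bounded, uniformly in $p$, $\ell$ and $d$.

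Since $\partial_\ell Y_n=-MY_n$, integrating in $\ell$ gives the same bounds for the supremum over $\ell\in[p,p+1]$ when $i\le1$. Apply Markov's inequality with a high moment and sum over $p$. We find that, for $i=0,1$,
\begin{equation}\label{eq:tight}
\sup_{n,\ell}\ \frac{\sqrt k\,|\la M^ib,Y_n(\ell)\ra|}{(1+|\ell+\ell_d|)^\varepsilon}\quad\text{is bounded in probability.}
\end{equation}
The supremum may run over all pairs with $|\ell-\theta_n|\le1$, after enlarging the constant $2e^2S$. Since $\theta_{n_0}=-\ell_d+O(1)$, this proves (a). \qed

\section{Analysis of Phase II}\label{app:B}

We work on the event of Proposition~\ref{prop:red}. Inside integrals over $t'$ we write $x=\theta(t)-\theta(t')$. Let
\[
L(t)=(2+t)^{1/(1-\beta)},\qquad \bar\theta(t)=\max_{[0,t]}\theta,\qquad \tau_\ell=\inf\{t:\theta(t)=\ell\}.
\]
The value of $D$ at $(s,u)=(1/3,0)$ is $D_\star=16\eta(8+3\sigma^2)/9$. Put
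\[
R=2^{4-\beta}B/D_\star=\eta_0/\eta .
\]

\subsection{A priori bounds}

Since $D\asymp1$ and $s$ is bounded, \eqref{eq:s} and (b) give
\begin{equation}\label{eq:basic}
\|m(t)\|\le C,\qquad \int_0^tK(2x)\,dt'\le C,\qquad \theta(t)\ge-C .
\end{equation}
As in Step 4 above, Cauchy--Schwarz and Gr\"onwall's lemma give, for fixed $T$,
\begin{equation}\label{eq:gron}
\sup_{[0,T]}\,(|v|+\|m\|)\le C_T\sup_{[0,T]}|\omega| .
\end{equation}
The clock increases only when $s>1/3$. Hence, for $\ell>0$,
\begin{equation}\label{eq:hit}
\cA^0(\ell)+\Psi(\tau_\ell,\ell)\ge1/3-C\|m(\tau_\ell)\|-o(1).
\end{equation}
By \eqref{eq:b} and Fubini's theorem, for any interval $J\subset(0,\bar\theta(t)]$,
\begin{equation}\label{eq:mavg}
\int_J\|m(\tau_\ell)\|\,d\ell\lesssim|J|^{\beta/2}\int_0^t|v| .
\end{equation}

\begin{lemma}\label{lem:apriori}
For $t\le t_{\max}$ we have $|v(t)|\le CL(t)^{\beta/2}$ and $c\min\{L(t),N\}-C\le\theta(t)\le CL(t)$. For each $\varepsilon>0$ there is $\alpha>0$ such that, for large $d$, $t_{\max}>\alpha T_d$ and $|s-1/3|+|u|\le\varepsilon$ on $[0,\alpha T_d]$.
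\end{lemma}

\begin{proof}
\emph{The overlap.} Fix $t_1$, put $L=L(t_1)$, and let $t\le t_1$. The coordinates with $\mu_i>1/L$ contribute at most $CL^{\beta/2}\|m\|$ to $\la b,m(t)\ra$. The others contribute at most $CL^{\beta-1}\int_0^te^{x_-/L}|v|\,dt'$. Since $e^{2x_-/L}\le1+CK(2x)$, Cauchy--Schwarz and \eqref{eq:basic} give
\[
v(t)^2\le CL^\beta+\frac C{2+t_1}\int_0^tv^2 .
\]
Gr\"onwall's lemma gives the bound on $v$.

\emph{The clock.} By \eqref{eq:basic}, $tK(2\theta(t)+C)\le C$, which gives the lower bound. For the upper bound, integrate \eqref{eq:hit} over $(0,\bar\theta]$, and use (b) and \eqref{eq:mavg}. With $L=L(t)$ this gives
\[
(B-o(1))\,\bar\theta\le C+Ct\,\bar\theta^\beta+CL^{1-\beta/2}\bar\theta^{\beta/2},
\]
so $\bar\theta\le CL$.

\emph{The energy.} On $[0,\alpha T_d]$ we have $|u|\lesssim(L/N)^{\beta/2}$, which is small with $\alpha$. So (c) gives the lower bound on $s$. Suppose that $s\ge1/3+\delta$ on $[t_1,t]$. Then $\dot\theta\ge12\delta/q$ there, so the terms of \eqref{eq:s} created before $t_1$ only decrease. Hence $\cA^0+\Psi$ and $\|m\|$ increase on $[t_1,t]$ by at most
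\begin{equation}\label{eq:rise}
\sup D\int_0^tK(24\delta y/q)\,dy\qquad\text{and}\qquad 8\sup|v|\,\Bigl\|\int_0^tMe^{-12\delta yM/q}\,b\,dy\Bigr\|,
\end{equation}
respectively. For $t\le\alpha T_d$ these are $O(\delta^{\beta-1}\alpha^\beta)$ and $O(\delta^{\beta/2-1}\alpha^{\beta/2})$, by \eqref{eq:K}, \eqref{eq:b} and $|v|\le q^{-1/2}$. Take $\delta=\varepsilon/2$, let $t_1$ be the last crossing of $1/3+\delta$, and choose $\alpha$ small.
\end{proof}

By \eqref{eq:K}, the bounds on the clock imply
\begin{equation}\label{eq:floor}
\cK(t,t')\ge c/t\qquad\text{for }1\le t\le\min\{T_d,t_{\max}\}\text{ and }t'\le t .
\end{equation}

\subsection{The arcsine law}

\begin{lemma}\label{lem:arcsine}
Fix a neighbourhood of the measure $R\cdot\mathrm{Law}(X)$ for weak convergence on $[0,1]$. There are $\alpha,\delta>0$ and $T_0\ge1$ such that the following holds for large $d$. If
\[
T_0\le t\le\alpha T_d\qquad\text{and}\qquad\int_0^t|v|\le\delta L(t)^{1-\beta/2},
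\]
then the image of $\cK(t,t')\,dt'$ under $t'\mapsto L(t')/L(t)$ lies in that neighbourhood.
\end{lemma}

\begin{proof}
It suffices to prove convergence along any sequence of trajectories with $d,t\to\infty$, $t/T_d\to0$ and $\int_0^t|v|=o(L^{1-\beta/2})$, where $L=L(t)$. Then $1\ll L\ll N$. By Lemma~\ref{lem:apriori}, $s\to1/3$ and $D\to D_\star$ uniformly on $[0,t]$. So \eqref{eq:s} and (b) give
\begin{equation}\label{eq:U}
\Psi(t_1,\theta(t_1))\le B+o(1)\qquad\text{for all }t_1\le t .
\end{equation}
Combining this with \eqref{eq:hit} and \eqref{eq:mavg} gives
\begin{equation}\label{eq:L}
\Psi(\tau_\ell,\ell)=B+o(1)\qquad\text{for all }\ell\in(0,\bar\theta(t)]\text{ outside a set of measure }o(L).
\end{equation}

\emph{Step 1: The clock is almost monotone.} Fix $\varepsilon>0$. By log-convexity and \eqref{eq:K}, $K(2(y-\varepsilon L))\ge(1+c_\varepsilon)K(2y)$ for $y\le CL$. Let $\ell$ satisfy \eqref{eq:L}. If the clock fell below $\ell-\varepsilon L$ after $\tau_\ell$, then $\Psi$ would be at least $(1+c_\varepsilon)B-o(1)$, contradicting \eqref{eq:U}. Hence $\bar\theta-\theta=o(L)$ uniformly on $[0,t]$.

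\emph{Step 2: Abel's equation.} Pass to a subsequence along which $\theta(t)/L\to y_1$ and the law of $\theta(t')/L$, for $t'$ uniform on $[0,t]$, converges to a law $H$ on $[0,y_1]$. For $y>0$, $tK(2Ly)$ is at most $Cy^{\beta-1}$ and converges to $c_0y^{\beta-1}$, where $c_0=2^{\beta-1}\Gamma(1-\beta)/a$. Integrating \eqref{eq:L} over $\ell\le yL$ and using Step 1 gives
\[
\frac{D_\star c_0}\beta\int(y-z)_+^\beta\,H(dz)=By\qquad\text{for }0\le y<y_1 .
\]
Convolving with $y^{-\beta}$ shows that $H(dz)=c_1z^{-\beta}dz$ on $[0,y_1)$, where $D_\star c_0c_1\Gamma(\beta)\Gamma(1-\beta)=B$.

An atom of $H$ at $y_1$ would force $\Psi(t,\theta(t))\to\infty$, contradicting \eqref{eq:U}. So $y_1>0$ and $H([0,y])=(y/y_1)^{1-\beta}$. By Step 1, $\theta(t')/\theta(t)-L(t')/L\to0$ uniformly.

\emph{Step 3: No mass is left at the endpoint.} Consider the image of $D(t')K(2x)\,dt'$ under $t'\mapsto L(t')/L$. By Step 2, it converges to $B\cdot\mathrm{Law}(X)$ on each interval $[0,1-\varepsilon]$. By \eqref{eq:U}, its total mass is at most $B+o(1)$. So it converges on all of $[0,1]$.

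Finally, the ratio $\cK(t,t')/(D(t')K(2x))$ is bounded. It tends to $8\cdot2^{1-\beta}/D_\star=R/B$ uniformly on $\{L(t')/L\le1-\varepsilon\}$. This proves the lemma.
\end{proof}

\subsection{Upper bound on the overlap}

\begin{proposition}\label{prop:upper}
If $\gamma'>0$ and $R\,\E X^{\gamma'}<1$, there is $\alpha>0$ such that w.h.p.\ $|v(t)|\le\pl k^{-1/2}L(t)^{\gamma'}$ on $[0,\alpha T_d]$.
\end{proposition}

\begin{proof}
Choose $\alpha,\delta,T_0$ in Lemma~\ref{lem:arcsine} so that its conclusion implies $\int_0^t\cK(t,t')L(t')^{\gamma'}dt'\le(1-c)L(t)^{\gamma'}$. Let $\phi=\pl k^{-1/2}L^{\gamma'}$, with $\pl$ so large that $|\omega|=o(\phi)$. By \eqref{eq:gron}, $|v|<\phi$ on $[0,T_0]$.

The times at which $\phi\le\delta L^{\beta/2}$ form an initial interval. Suppose that $|v|$ first reaches $\phi$ at a time $t$ in this interval. Then $\int_0^t|v|\le t\phi(t)\le\delta L^{1-\beta/2}$, so Lemma~\ref{lem:arcsine} applies. Now \eqref{eq:v} gives $|v(t)|\le(1-c+o(1))\phi(t)$, a contradiction. After this interval, Lemma~\ref{lem:apriori} gives $|v|\le C\phi/\delta$.
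\end{proof}

\subsection{Lower bound on the overlap}

In this subsection $\eta<\eta_0$, and $\gamma>0$ solves $R\,\E X^\gamma=1$. We first show that the growing mode is excited.

\begin{lemma}\label{lem:seed}
The clock converges in probability, locally uniformly, to a deterministic increasing function $\vartheta$. For all $\gamma'\in(0,\gamma)$ and $W>0$,
\[
\lim_{T\to\infty}\ \liminf_{d\to\infty}\ \mathbb P\bigl(|v(T)|\ge Wk^{-1/2}L(T)^{\gamma'}\bigr)=1 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: The limiting clock.} Let $K_\infty$ be $K$ with lower integration limit $0$. On $[0,T]$, \eqref{eq:s}, \eqref{eq:gron} and Lemma~\ref{lem:apriori} give $F(t,\theta(t))=B+o(1)$, where
\[
F(t,\ell)=Be^{-2\ell}+D_\star\int_0^tK_\infty\bigl(2(\ell-\theta(t'))\bigr)dt' .
\]
On bounded sets, $\partial_tF\asymp1$ and $-\partial_\ell F\asymp1$. So $\theta$ is within $o(1)$ of a uniformly bi-Lipschitz increasing function. The inverse $H$ of any subsequential limit satisfies $H(0)=0$ and
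\[
D_\star\int_0^\ell K_\infty(2(\ell-z))\,dH(z)=B(1-e^{-2\ell}).
\]
Integration by parts turns this into a linear Volterra equation of the second kind, which has a unique solution. Thus $\theta\to\vartheta$, and $\cK\to\cK_\infty(t,t')=8K_\infty(\vartheta(t)-\vartheta(t'))$.

\emph{Step 2: Growth of the resolvent.} Let $\cR>0$ be the resolvent kernel of $\cK_\infty$, and put $\Phi(t)=\int_1^2\cR(t,t')\,dt'$ for $t\ge3$. Then $\Phi$ is continuous and positive, and $\Phi(t)\ge\int_3^t\cK_\infty(t,t')\Phi(t')\,dt'$.

Fix $\gamma''\in(\gamma',\gamma)$. At each large fixed $t$, Lemma~\ref{lem:arcsine} applies by \eqref{eq:gron}. Letting $d\to\infty$ gives $\int_3^t\cK_\infty(t,t')L(t')^{\gamma''}dt'>L(t)^{\gamma''}$ for all large $t$. So $\Phi$ can never cross a small multiple of $L^{\gamma''}$, and $\Phi\ge cL^{\gamma''}$.

\emph{Step 3: A Gaussian component.} The supremum of $\sqrt k\,|\omega|$ on $[0,T]$ is bounded in probability. Hence \eqref{eq:v} gives
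\[
v(T)=\omega(T)+\int_0^T\cR(T,t)\,\omega(t)\,dt+o_{\mathbb P}(k^{-1/2}).
\]
By \eqref{eq:tight} with $i=1$, we may replace the level $\theta_n$ in \eqref{eq:omega} by $\theta_{n_0}+\vartheta(t)$. With $t_j=h(j-n_0)$, we obtain
\[
\sqrt k\,v(T)=V_0+\sqrt k\sum_{0\le t_j<T}\la\varphi_j(M)b,\zeta_j\ra+o_{\mathbb P}(1).
\]
Here $V_0$ is known at step $n_0$, and the function
\[
\varphi_j(\mu)=e^{-\mu(\vartheta(T)-\theta(t_{j+1}))}+\int_{t_j}^T\cR(T,t)\,e^{-\mu(\vartheta(t)-\theta(t_{j+1}))}\,dt
\]
is known at step $j$. Put $f_j=M\varphi_j(M)b$. By \eqref{eq:cov}, the $j$th term, including the factor $\sqrt k$, has conditional variance $h\bigl(D_j\|f_j\|^2+O(\|\Pi_jf_j\|^2)\bigr)$.

We claim that $\Pi_jf_j\to0$. The vectors $Z_j$ and $\sqrt q\,b$ have norms of order one and are almost orthogonal. By \eqref{eq:sum}, $\la f_j,\sqrt q\,b\ra=O(\sqrt q)$. By \eqref{eq:Y}, \eqref{eq:lowdim} and \eqref{eq:gron}, $\la f_j,Z_j\ra=o(1)$. This proves the claim.

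Also $\|f_j\|^2\sim a^{-1}\int_0^1\mu^{1-\beta}\varphi_j(\mu)^2d\mu$. By Step 1, the total conditional variance therefore converges in probability to a deterministic number $\varsigma_T^2$. Since $\varphi_j\ge c\,\Phi(T)$ for $t_j\le1$, we have $\varsigma_T\ge c\,\Phi(T)$. The conditional fourth moments sum to $O(h)$.

We apply the martingale central limit theorem \cite[Corollary 3.1]{HH}, conditionally on the first $n_0$ steps. The sum converges in law to $\mathcal N(0,\varsigma_T^2)$. Whatever the value of $V_0$, this gives $\limsup_d\mathbb P(\sqrt k\,|v(T)|\le y)\le y/\varsigma_T$. Take $y=WL(T)^{\gamma'}$ and use Step 2.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $0<\gamma'<\gamma$. There are $c,\alpha>0$ such that w.h.p., after possibly replacing $v$ by $-v$,
\[
v(t)\ge c\min\bigl\{k^{-1/2}L(t)^{\gamma'},\,L(t)^{\beta/2}\bigr\}\qquad\text{for }\log\log d\le t\le\alpha T_d,
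\]
and $v\ge-\pl k^{-1/2}$ on $[0,\alpha T_d]$.
\end{proposition}

\begin{proof}
We may increase $\gamma'$, so assume that $\varepsilon_1=R\,\E X^{\gamma'}-1>0$ is as small as Step 2 requires. Choose $\Lambda$ large, and then $\alpha,\delta,T_0$, so that the conclusion of Lemma~\ref{lem:arcsine} implies
\begin{equation}\label{eq:gain}
1+\frac{\varepsilon_1}2\le\int_{t/\Lambda}^t\cK(t,t')\frac{L(t')^{\gamma'}}{L(t)^{\gamma'}}\,dt'\le\int_0^t\cK(t,t')\frac{L(t')^{\gamma'}}{L(t)^{\gamma'}}\,dt'\le1+2\varepsilon_1 .
\end{equation}
Then choose $\varepsilon_2\in(0,1)$ small in terms of $\Lambda$ and $\delta$.

\emph{Step 1: A record time.} Fix $p>0$. By (a) and Lemma~\ref{lem:apriori}, there is $W_0$ such that $|\omega|\le W_0k^{-1/2}L^{\gamma'}$ at all times, with probability at least $1-p$. Take $W\gg W_0$. By Lemma~\ref{lem:seed} there is $T$ such that, with probability at least $1-p$,
\[
A:=\max_{[0,T]}|v|/L^{\gamma'}\ge Wk^{-1/2}.
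\]
Let $t_1$ attain this maximum. By \eqref{eq:gron}, $t_1\ge T_0$ and $A\le\pl k^{-1/2}$. Changing the signs of $v$ and $\omega$ if needed, assume $v(t_1)>0$. Put
\[
\phi=AL^{\gamma'},\qquad \psi=\varepsilon_2\min\{\phi,L^{\beta/2}\}.
\]
For $W/W_0$ large we have $|\omega|\le\varepsilon_1\psi/4$ at all times.

\emph{Step 2: The past pushes in one direction.} Lemma~\ref{lem:arcsine} applies at $t_1$. We have $\phi-v\ge0$ on $[0,t_1]$, with equality at $t_1$. So \eqref{eq:v} and \eqref{eq:gain} give
\[
\int_0^{t_1}\cK(t_1,t')\,(\phi-v)(t')\,dt'\le3\varepsilon_1\phi(t_1).
\]
We claim that $\cK(t,t')\le C(t_1/t)\,\cK(t_1,t')$ for $t'\le t_1\le t\le\alpha T_d$. If $t\ge C't_1$ with $C'$ large, Lemma~\ref{lem:apriori} gives $x\gtrsim L(t)$. Then $\cK(t,t')\lesssim1/t$, and the claim follows from \eqref{eq:floor}. If $t\le C't_1$, Lemma~\ref{lem:seed} gives $\theta(t)\ge\theta(t_1)-o(1)$, and the claim follows from $|K'|\le K$.

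Write $v=\phi-(\phi-v)$ and apply \eqref{eq:floor} to the first term. This gives
\[
\int_0^{t_1}\cK(t,t')v(t')\,dt'\ge(c-C\varepsilon_1)\,\phi(t_1)\,t_1/t .
\]
The constants $c,C$ do not depend on $T$ or on $\gamma'\in(0,\gamma)$, so we may assume $C\varepsilon_1\le c/2$. Hence, for $t_1\le t\le\alpha T_d$,
\begin{equation}\label{eq:cone}
v(t)\ge\frac c2\,\phi(t_1)\frac{t_1}t+\int_{t_1}^t\cK(t,t')v(t')\,dt'-\frac{\varepsilon_1}4\psi(t).
\end{equation}

\emph{Step 3: The barrier.} Suppose that $t\in(t_1,\alpha T_d]$ is the first time after $t_1$ with $v(t)=\psi(t)$. There are three cases.
\begin{itemize}
\item Suppose $t\le\Lambda t_1$. Then the first term of \eqref{eq:cone} is at least $c_\Lambda\phi(t)\ge2\psi(t)$.
\item Suppose $t>\Lambda t_1$ and $\int_0^t|v|\le\delta L(t)^{1-\beta/2}$. Then \eqref{eq:gain} applies. Since $\psi/L^{\gamma'}$ is nonincreasing, the integral in \eqref{eq:cone} is at least $(1+\varepsilon_1/2)\psi(t)$.
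\item Otherwise $\int_{t_1}^tv\ge\frac\delta2L(t)^{1-\beta/2}$, because $\int_0^{t_1}|v|=o(1)$. By \eqref{eq:floor}, the integral in \eqref{eq:cone} is at least $c\,\delta L(t)^{\beta/2}\ge2\psi(t)$.
\end{itemize}
Each case gives $v(t)>\psi(t)$, a contradiction. So $v\ge\psi$ on $[t_1,\alpha T_d]$, and $|v|\le\pl k^{-1/2}$ before $t_1$. The constants $\varepsilon_2$ and $\alpha$ do not depend on $p$, and $p$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaling} and Theorem~\ref{thm:main}(i)]
In the ranges considered, $t\asymp hn\asymp n\tr Q^2$. Moreover
\[
\sqrt{q/k}\sim\sqrt{\lambda_1},\qquad \sqrt q\,L(t)^{\beta/2}\asymp(n/d)^{\frac\beta{2-2\beta}}=(n/d)^{\frac{1-a}{4a-2}} .
\]
Theorem~\ref{thm:scaling} follows from Lemma~\ref{lem:apriori} and Propositions~\ref{prop:upper} and~\ref{prop:lower}, by letting $\gamma'$ tend to $\gamma$ from each side.

The definition of $\gamma_c$ means that
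\begin{equation}\label{eq:gc}
k^{1/2}=N^{\gamma_c-\beta/2+o(1)} .
\end{equation}
If $\eta<\eta_c$, then $\gamma>\gamma_c$. Take $\gamma'\in(\gamma_c,\gamma)$. By \eqref{eq:gc}, the minimum in Proposition~\ref{prop:lower} equals $L^{\beta/2}$ for $n\ge d^{1-c}$. Lemma~\ref{lem:apriori} gives the matching upper bound.
\end{proof}

\section{Analysis of Phase III}\label{app:C}

\begin{lemma}\label{lem:recent}
For all $\alpha,\varepsilon>0$ there is $\rho\in(0,1)$ such that the following holds for large $d$. If $\alpha T_d\le t\le\min\{t_{\max},T_d\log d\}$ and $|u|\le\log^{-2}d$ on $[0,t]$, then
\[
I(t):=\int_0^tK(2x)\,\ind\{x\le\rho N\}\,dt'\le\varepsilon .
\]
\end{lemma}

\begin{proof}
We choose constants $\delta\gg\rho_1\gg\rho_2\gg\rho$, each small in terms of $\alpha$, $\varepsilon$ and the previous ones.

\emph{Step 1: Times with $s(t)\le1/3+2\delta$ and $t\ge\alpha T_d/2$.} By Lemma~\ref{lem:apriori}, $\theta(t)\ge c_\alpha N$. Put $y_0=\rho_2N$ and consider the probability density
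\[
f(y)=\frac{\sin\pi\beta}\pi\,\frac{y_0^\beta}{y^\beta(y+y_0)},\qquad y>0 .
\]
It gives mass at least $1-\delta$ to $[0,\rho_1N]$. A Beta integral shows that
\begin{equation}\label{eq:over}
\int_0^xf(y)(x-y)^{\beta-1}dy=(x+y_0)^{\beta-1}\qquad\text{for }x>0 .
\end{equation}
Let $F(z)=2^{\beta-1}a^{-1}\int_{2z}^\infty y^{-\beta}e^{-y}dy$. Then $K(2x)\le x^{\beta-1}F(x/N)$ for $x>0$, and the two sides are equivalent uniformly for $x\ge y_0$. Also, $\log F$ is uniformly continuous on $[0,\infty)$. So \eqref{eq:over} gives
\[
\int_0^{\min\{x,\rho_1N\}}f(y)K(2(x-y))\,dy\le(1+\delta)K(2(x+y_0))\qquad\text{for }x>0 .
\]

Average \eqref{eq:hit} over the levels $\ell=\theta(t)-y$, $y\le\rho_1N$, with weight $f(y)$. By \eqref{eq:mavg}, the integral of $\|m(\tau_\ell)\|$ over these levels is $O(N/\log d)$. Since $\|m\|$ is bounded, its weighted average is $o(1)$. By convexity, $\cA^0(\ell)\le\cA^0(\theta(t))+\delta$. Therefore
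\[
\cA^0(\theta(t))+\int_0^tD(t')\,\ind\{x>0\}K(2(x+y_0))\,dt'\ge1/3-C\delta .
\]
On the other hand, \eqref{eq:s} gives $\cA^0(\theta(t))+\Psi(t,\theta(t))\le1/3+3\delta$. Subtracting,
\[
\int_0^tD(t')\bigl[K(2x)-\ind\{x>0\}K(2(x+y_0))\bigr]dt'\le C\delta .
\]
The bracket is nonnegative. By \eqref{eq:K}, it is at least $K(2x)/2$ when $x\le\rho N$. Hence $I(t)\le C\delta$.

\emph{Step 2: Other times.} Let $[t_1,t]$ be the longest interval ending at $t$ on which $s>1/3+\delta$. There $\dot\theta\ge12\delta/q$, so this interval contributes at most $Cq(\rho N)^\beta/\delta\le\delta$ to $I(t)$.

If $t_1\ge\alpha T_d/2$, the earlier times contribute at most $I(t_1)$, because $\theta(t)\ge\theta(t_1)$. By Step 1 this is at most $C\delta$. If $t_1<\alpha T_d/2$, then (c) gives $x\ge c\,\delta\alpha N-C\log d>\rho N$ for all $t'\le t_1$, so the earlier times contribute nothing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
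If $\eta>\eta_c$, there is $\gamma'\in(0,\gamma_c)$ with $R\,\E X^{\gamma'}<1$. Proposition~\ref{prop:upper} and \eqref{eq:gc} give $c_1>0$ such that $|u|\le d^{-c_1}$ on $[0,\alpha T_d]$. We may also assume that $\sqrt q\,|\omega|\le d^{-c_1}$ at all times.

Apply Lemma~\ref{lem:recent} with $\varepsilon$ small. The part of $\cK(t,\cdot)$ where $x\le\rho N$ then has mass at most $1/2$. Elsewhere $\cK\le C/T_d$. Let $\bar u(t)=\max_{[0,t]}|u|$. As long as the lemma applies, \eqref{eq:v} gives
\[
\bar u(t)\le2d^{-c_1}+\frac12\bar u(t)+\frac C{T_d}\int_0^t\bar u .
\]
So $\bar u(t)\le4d^{-c_1}e^{2Ct/T_d}$. This stays below $d^{-c_1/2}$ for $t\le\min\{t_{\max},cT_d\log d\}$, so the lemma applies up to that time. Since $T_d\asymp hd$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
\emph{Stability.} Take $S=1$ and use \eqref{eq:rise} with $\delta=1/3$. Since $\int_0^\infty K\sim1/q$ and $\|b\|=q^{-1/2}$, the two quantities there are at most $\sup D/8+o(1)$ and $2\sup|u|$. By \eqref{eq:wick}, $\sup D\le16\eta(12+\sigma^2)+C\delta_0$. Hence
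\[
s\le\frac23+2\eta(12+\sigma^2)+C\delta_0\le1-c\qquad\text{on }[0,t_{\max}],
\]
for $\delta_0$ small. The lower bound on $n_\delta$ now follows from (ii).

\emph{Escape.} The bound on $s$ gives $\dot\theta\le r/q$ for a constant $r<8$. Since $\eta<\eta_0$, Proposition~\ref{prop:lower} gives, up to sign, $v\ge A:=d^ck^{-1/2}$ on $[\alpha T_d/2,\alpha T_d]$. It also gives $v\ge-\pl k^{-1/2}$ at earlier times. As long as $v$ stays positive after $\alpha T_d/2$, \eqref{eq:v} therefore gives
\[
v(t)\ge-o(A)+(8-o(1))\int_{\alpha T_d/2}^tK\bigl(r(t-t')/q\bigr)\,v(t')\,dt' .
\]
In the variable $z=t/T_d$, the kernel on the right converges in $L^1$ to a fixed positive decreasing function $J$ of mass $8/r>1$. Choose $z_0,\rho>0$ with $\int_0^{z_0}J(z)e^{-\rho z}dz>1$.

The contribution of $[\alpha T_d/2,\alpha T_d]$ gives $v\ge cA$ for $\alpha/2\le z\le\alpha+z_0$. After that, the same inequality excludes a first crossing of the curve $c'Ae^{\rho z}$, for $c'$ small. Hence $|u|$ exceeds $\delta_0$ before $z=C\log d$, that is, within $O(d\log d)$ steps.
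\end{proof}

\end{document}
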